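# Recurrence and Transience of Acyclic Networks of Synchronized Queues in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schoeffauer and Wunder found that a batch of $d$ synchronized queues, with Bernoulli arrivals of a common rate and a strictly faster server, is null-recurrent for $d\in\{2,3\}$ and transient for $d\ge4$. We classify every finite connected acyclic fork–join network of such batches with independent Bernoulli arrivals and services, critical loads included. Recurrence requires that the $d$ sources have a common rate and that no server is slower. In that case, let $k$ count the pairs formed by a source and a downstream server of equal rate. The network is recurrent if $d+k\le3$ and transient otherwise, with exactly one exception: one source with three parallel critical servers is recurrent. In particular, a critically loaded batch is transient for every $d\ge2$. The proof turns returns to the empty state into survival in a pursuit problem. When all servers are strictly faster than the sources, we also obtain a recurrence criterion for dependent arrivals with finite means and asymmetric batches, under a mild support condition.

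**Index Terms.** Synchronized queues, fork–join networks, null-recurrence, pursuit problems

## I. Introduction

A server for a batch of synchronized queues can work only when each of its queues holds a customer. If the output of such servers is passed on to further batches, the result is an assembly or fork–join network. Harrison [2] showed that a single batch with independent input streams has no stationary regime, and Latouche [3] studied the excess of one queue over the other in a pair. For many of these systems, the question is therefore whether they keep returning to the empty state at all.

Schoeffauer and Wunder [1] addressed this question for one batch with $d$ independent Bernoulli streams of rate $p$ and a server of rate $\bar m>p$. Their theorem gives null-recurrence for $d\in\{2,3\}$ and transience for $d\ge4$. They name networks as their eventual goal, and they ask about continuous time and asymmetric batches. The last step of their proof treats the excess and the length of the shortest queue as independent. This step needs replacing, because that length can grow only if all queues tied for the minimum receive an arrival. Our argument does not use it.

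Positive recurrence is well understood for acyclic fork–join networks with one input stream [4], and it has recently been characterized for matching on hypergraphs [5], [6]. Less is known about the border between null-recurrence and transience. Systems with two queues can be studied through the criteria for walks in a quadrant [7]. In arbitrary dimension, the closest result we know is due to Popov [8]: an open Jackson network without overloaded nodes is recurrent if and only if at most two nodes are critically loaded. His proof rests on the product-form invariant measure, and Jackson networks have no synchronization.

We give the complete classification for acyclic fork–join networks with independent Bernoulli arrivals and services. It contains the theorem of [1] as the case of one non-critical server. It also shows that counting critically loaded queues, as in [8], gives the wrong answer under synchronization. Two critical queues with a common server are transient, whereas three critical queues with a common source are recurrent.

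Our main tool is an exact identity between the return probability and a survival probability. It combines time reversal in the manner of Loynes [9] with reversal of the arcs, which was used for throughput in [10]. The identity leads to the pursuit problem of Bramson and Griffeath [11], where one prey on a line is chased from one side by several independent predators. For Brownian motions the mean capture time is infinite with three predators and finite with five [11], [12]. Ratzkin and Treibergs [13] proved that it is finite with four, and we use their theorem. The remaining work concerns critical servers in series and the delays caused by non-critical servers. These delays need care because several recurrent cases lie exactly on the borderline.

Section II states the model and the results. Section III derives the pursuit problem, and Section IV treats the cases in turn.

## II. System Model

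Take a finite, connected, acyclic directed graph with node set $V$ and at least one arc. The nodes without incoming arcs are the *sources* $1,\dots,d$. All other nodes are *servers*. We write $u\to v$ for an arc, and $u\prec v$ ($v$ is *downstream* of $u$) if a directed path of positive length leads from $u$ to $v$.

Each arc holds a queue, and the queues entering a server form its batch. Each node $v$ has a *clock* $m^v_t\in\{0,1,2,\dots\}$, $t\ge1$, with partial sums $M_v(t)=m^v_1+\dots+m^v_t$. In slot $t$, source $i$ adds $m^i_t$ customers to each of its outgoing queues. Server $v$ performs as many services as its batch allowed at the start of the slot, up to $m^v_t$.

A service takes $b_i\ge1$ customers from a queue fed by source $i$ and one customer from every other incoming queue. It then adds one customer to every outgoing queue. The network starts empty. With $N_i(t)=\lfloor M_i(t)/b_i\rfloor$ for sources, the number of services completed by server $v$ obeys

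$$N_v(t)=\min\Big\{N_v(t-1)+m^v_t,\ \min_{u\to v}N_u(t-1)\Big\},\qquad N_v(0)=0. \tag{1}$$

The state $q_t$ is the vector of queue lengths. Its entries are $M_i(t)-b_iN_v(t)$ on arcs $i\to v$ leaving a source, and $N_u(t)-N_v(t)$ on the other arcs $u\to v$. We write $R(n)=\mathbb P[q_n=0]$.

In a *Bernoulli network*, all $b_i=1$ and all $m^v_t$ are independent Bernoulli variables with parameters $p_v$. Here $p_i\in(0,1)$ for sources and $p_v\in(0,1]$ for servers. Then $(q_t)$ is an aperiodic Markov chain on the states reachable from $0$. It is irreducible, since with positive probability the sources equalize their totals and then pause while the servers drain the network. Thus it is recurrent if and only if $\sum_nR(n)=\infty$, and positive recurrent if and only if $\lim_nR(n)>0$.

Call a Bernoulli network *admissible* if all sources have the same rate $p$ and $p_v\ge p$ for all servers. A server is then *critical* if $p_v=p$ and *fast* if $p_v>p$. Servers are *parallel* if none of them is downstream of another. Put

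$$k=\#\{(i,c):\ i\text{ is a source},\ c\text{ is a critical server},\ i\prec c\}.$$

**Theorem 1.** *A Bernoulli network that is not admissible is transient. An admissible one is*

1. *positive recurrent if $d+k=1$;*
2. *null-recurrent if $d+k\in\{2,3\}$;*
3. *null-recurrent if $d=1$, $k=3$ and the three critical servers are parallel;*
4. *transient in all other cases.*

*Proof.* See Sections III and IV. ∎

The system of [1] has $d\ge2$ sources and one server of rate $\bar m$. For $p<\bar m$ we have $k=0$ and recover its main theorem. For $p=\bar m$ we have $k=d$, so the batch is transient for every $d\ge2$.

When all servers are fast, the clocks can be much more general. Let $b=(b_1,\dots,b_d)$. Following the quotient construction of [1], define the *excess* $Z_n$ as the class of $(M_1(n),\dots,M_d(n))$ in $\mathbb Z^d/\mathbb Zb$.

**Theorem 2.** *Let the vectors $(m^v_t)_{v\in V}$, $t\ge1$, be i.i.d. with finite means $p_v$ and arbitrarily dependent coordinates. Assume that $p_i/b_i<p_v$ for all sources $i$ and servers $v$, and that*

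$$\mathbb P[m^v_1\ge1,\ m^1_1=\dots=m^d_1=0]>0\quad\text{for every server }v. \tag{2}$$

*Then the empty state is recurrent if and only if the random walk $(Z_n)$ is recurrent.*

*If the arrivals have finite variances, this holds if and only if the ratios $p_i/b_i$ coincide and the covariance matrix of $(m^i_1/b_i-m^1_1/b_1)_{2\le i\le d}$ has rank at most $2$. For rank $1$ or $2$ the recurrence is null.*

*Proof.* See Section IV-C. ∎

Independent Poisson arrivals and exponential services are covered by uniformization, under which one clock equals $1$ in each slot and the others vanish. For these, and for independent Bernoulli arrivals, the rank is $d-1$ for every $b$. This answers the question of [1] about continuous time and asymmetric batches for these models.

## III. Corresponding Pursuit Problem

Reversing the arcs in (1) gives the counters

$$W_v(t)=\min\Big\{W_v(t-1)+m^v_t,\ \min_{v\to w}W_w(t-1)\Big\},\qquad W_v(0)=0, \tag{3}$$

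for $v\in V$, where an empty minimum is $+\infty$. By induction each $W_v$ is nondecreasing. Hence, for $s\le t$,

$$W_v(t)-W_v(s)\le M_v(t)-M_v(s),\qquad W_v(t)\le W_w(t)\ \text{ if }v\prec w. \tag{4}$$

A *route* of length $n$ is a sequence of nodes $\gamma_0,\dots,\gamma_n$. In slot $t$ it either rests ($\gamma_t=\gamma_{t-1}$) at cost $m^{\gamma_t}_t$, or moves along an arc at no cost. A *backward route* moves against the arcs instead.

By (3), $W_v(n)$ is the least cost of a backward route of length $n$ ending in $v$. Such a route meets only $v$ and servers downstream of $v$. It makes fewer than $|V|$ moves, and it rests at each node during at most one interval. For i.i.d. clocks with finite means, $\max_{s\le t}|M_w(s)-p_ws|=o(t)$ almost surely for every $w$. Therefore

$$\liminf_{t\to\infty}W_v(t)/t\ \ge\ \min\{p_w:\ w=v\text{ or }v\prec w\}\quad\text{a.s.} \tag{5}$$

We regard each source as a prey that is captured when it passes one of the reversed counters next to it. With a head start $K\in\{0,1,\dots\}$, the first capture occurs at

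$$\tau_K=\min\big\{t\ge1:\ M_i(t)>b_i\big(K+W_w(t-1)\big)\text{ for some source $i$ and arc }i\to w\big\}.$$

The return problem can now be restated.

**Theorem 3.** *If the clock vectors are i.i.d., then*

$$R(n)=\mathbb P[\tau_0>n,\ Z_n=0]. \tag{6}$$

*If (2) also holds, then for every $K$ there are $n_K$ and $\varepsilon_K>0$ such that for all $n$*

$$R(n_K+n)\ge\varepsilon_K\,\mathbb P[\tau_K>n,\ Z_n=0]. \tag{7}$$

*Proof.* Fix $n$. A hat marks quantities computed after reversing the order of the first $n$ clock vectors. This reversal preserves their law, as well as $M_v(n)$ and $Z_n$. For (6) it therefore suffices to prove the pathwise identity

$$\{q_n=0\}=\{\hat\tau_0>n,\ Z_n=0\}.$$

First let all $b_i=1$. Then $N_v(n)$ is the least cost of a route ending in $v$, and $\hat W_v(n)$ is the least cost of a route starting in $v$. By (4) and the nonnegativity of the queues,

$$\min_{v\in V}N_v(n)=\min_{v\in V}\hat W_v(n)=\min_{i\le d}\hat W_i(n),\qquad \max_{v\in V}N_v(n)=\max_{i\le d}\hat M_i(n).$$

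The graph is connected, so $q_n=0$ means that these two numbers agree. Since $\hat W_i\le\hat M_i$, this happens if and only if $Z_n=0$ and $\hat W_i(n)=\hat M_i(n)$ for all sources.

By (4), $\hat M_i-\hat W_i$ is nondecreasing. So it vanishes at $n$ if and only if it vanishes up to $n$. By (3), this is equivalent to $\hat M_i(t)\le\hat W_w(t-1)$ for all $1\le t\le n$ and all arcs $i\to w$. Taken over all sources, this is the event $\hat\tau_0>n$.

For general $b$, both events require $M_i(n)=Jb_i$ for all $i$ and some integer $J$. On this event, apply the identity just proved to the source clocks $N_i(t)-N_i(t-1)$. Their last $t$ terms sum to $\lceil\hat M_i(t)/b_i\rceil$. This is at most $\hat W_w(t-1)$ exactly when $\hat M_i(t)\le b_i\hat W_w(t-1)$, which proves (6).

For (7), list the servers so that each comes after all servers downstream of it. In one *round*, the servers have a positive clock in successive slots in this order, while all source clocks vanish. By (2), the process begins with $K$ rounds with some probability $\varepsilon_K>0$. Let $n_K$ be their total length.

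During these rounds no capture occurs. After them, $M_i(n_K)=0$ for all sources and $W_v(n_K)\ge K$ for all servers. Then (3) gives $W_v(n_K+t)\ge K+W'_v(t)$ for all servers, where $W'$ is computed from the clocks after time $n_K$. Those clocks are independent of the rounds, so (7) follows from (6). ∎

## IV. Proof of Main Theorem

Except in Section IV-C, the network is Bernoulli, so (2) holds. We obtain transience from (6) by keeping only a few of the predators. We obtain recurrence from (7) by choosing a large head start. The letters $C$ and $\varepsilon$ denote positive constants that may change from line to line. They do not depend on $n$, and they do not depend on $K$ until $K$ has been fixed.

By (4), on $\{\tau_0>n\}$ every source $i$ satisfies

$$M_i(t)\le W_u(t)\le M_u(t)\qquad\text{for all }t\le n\text{ and all }u\text{ with }i\prec u. \tag{8}$$

If two sources have different rates, then $\mathbb P[Z_n=0]$ decays exponentially. If all sources have rate $p$ and some server is slower, then $\mathbb P[\tau_0>n]$ decays exponentially by (8). In both cases (6) gives transience.

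We may therefore assume that the network is admissible. Put $\kappa=p(1-p)$ and $S_v(t)=M_v(t)-pt$.

We use the following published facts. For independent standard Brownian motions $\beta_0,\dots,\beta_j$ started at $0$, there are $C_j,\theta_j>0$ such that [14]

$$\mathbb P\Big[\beta_0(t)<1+\min_{1\le l\le j}\beta_l(t)\text{ for all }t\le s\Big]\sim C_js^{-\theta_j}\qquad(s\to\infty). \tag{9}$$

For $j=2$ this is the exit problem for a planar wedge of angle $2\pi/3$, so $\theta_2=3/4$. The theorem of Ratzkin and Treibergs [13] gives $\theta_4>1$.

**Lemma 4.** *Let $Y_0,\dots,Y_j$ be the partial sum processes of independent Bernoulli$(p)$ sequences, with $0<p<1$. Let $T_j(K)$ be the first zero of $K+\min_{1\le l\le j}Y_l-Y_0$. With $\alpha_1=1/2$, $\alpha_2=0.7$ and some $\alpha_4>1$, we have for $j\in\{1,2,4\}$ and all integers $K,n\ge1$*

$$\mathbb P[T_j(K)>n]\le C(K^2/n)^{\alpha_j}.$$

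*Consequently, $\mathbb E[(K^2+T_j(K))^\gamma]\le C_\gamma K^{2\gamma}$ for $0<\gamma<\alpha_j$.*

*Proof.* For $j=1$, the reflection principle gives

$$\mathbb P[T_1(K)>n]=\mathbb P[-K<Y_1(n)-Y_0(n)\le K]\le CK/\sqrt n.$$

For $j\in\{2,4\}$ we may assume $n\ge2$ and $s:=n/K^2\ge1$. The Komlós–Major–Tusnády theorem [15] couples each $Y_l$ with a Brownian motion $\beta_l$ so that

$$\max_{t\le n}|Y_l(t)-pt-\sqrt\kappa\,\beta_l(t)|\le C\log n$$

outside an event of probability $Cn^{-2}$. We take these couplings independent. Outside another event of probability $Cn^{-2}$, the $\beta_l$ oscillate by at most $C\log n$ on each interval $[t-1,t]$, $1\le t\le n$.

Apart from these events, $T_j(K)>n$ implies $\beta_0<C(K+\log n)+\min_{l\ge1}\beta_l$ on $[0,n]$. Since $(K+\log n)^2/n\le(3+\log s)^2/s$, scaling and (9) give

$$\mathbb P[T_j(K)>n]\le C\big((3+\log s)^2/s\big)^{\theta_j}+Cs^{-2}.$$

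Thus any $\alpha_j<\min\{\theta_j,2\}$ will do. The moment bound follows by integrating the tail. ∎

Two critical servers in series are more restrictive than two in parallel. Indeed, for $u\prec v$, (4) gives

$$W_u(t)\le B_{uv}(t):=\min_{0\le s\le t}\big[M_v(s)+M_u(t)-M_u(s)\big]\le\min\{M_u(t),M_v(t)\}. \tag{10}$$

**Lemma 5.** *Let $u\prec v$ be critical servers and let $K\ge1$. Put*

$$X=K+M_v-M_1,\qquad y=K+B_{uv}-M_1,\qquad H=y\,(2X-y+1).$$

*Then $B_{uv}$ has increments in $\{0,1\}$, and $H$ is a martingale with $H(0)=K(K+1)$. Whenever $y\ge0$, we have $y^2\le H\le2yX$.*

*Proof.* We have $B_{uv}(t)=\min\{B_{uv}(t-1)+m^u_t,\ M_v(t)\}$, which gives the claim on the increments. It also shows that $x=X-y=M_v-B_{uv}$ satisfies

$$x(t)=\max\{x(t-1)+m^v_t-m^u_t,\ 0\}.$$

So $x$ steps up with probability $\kappa$ and, when positive, steps down with probability $\kappa$. Hence $x(x+1)$ has drift $2\kappa$ in every state, including $0$. The process $X(X+1)$ also has drift $2\kappa$, and $H=X(X+1)-x(x+1)$. The bounds hold because $y$ is an integer and $y\le X$. ∎

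### A. Case $d+k\ge4$ with $(d,k)\ne(1,3)$

Let $n\ge2$. Condition on all clocks up to time $\lfloor n/2\rfloor$ and on the whole clock of source $1$. For $Z_n=0$, each of $d-1$ independent binomial variables with at least $n/2$ trials must then take a prescribed value. Thus (6) gives

$$R(n)\le Cn^{-(d-1)/2}\,\mathbb P[\tau_0>\lfloor n/2\rfloor]. \tag{11}$$

We bound the last factor by (8) and Lemma 4 with $K=1$.

- If $d\ge4$, then (11) is summable as it stands.
- If $d=3$ and $k\ge1$, one pair $(i,c)$ gives $R(n)\le Cn^{-3/2}$.
- If $d=2$ and $k\ge2$, take two pairs. If they share a source, then $\mathbb P[\tau_0>n]\le Cn^{-0.7}$. If they share a server, the same bound follows on applying Lemma 4 to the processes $t-M_v(t)$. If they are disjoint, independence gives the bound $Cn^{-1}$. In each case $R(n)\le Cn^{-1.2}$.
- If $d=1$ and $k\ge4$, then $R(n)\le Cn^{-\alpha_4}$.

All these networks are transient.

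### B. Case $d=1$, $k=3$, critical servers not parallel

Name the critical servers $u,v,w$ so that $u\prec v$. We show that $u$ and $v$ alone force a decay of $1/n$, and that $w$ improves this by a power of $n$.

Use Lemma 5 with $K=1$, and let $T$ be the first zero of $y$. By (8) and (10), $\tau_0>n$ implies $T>n$. The events $\{T>n\}$ and $\{y(n)\ge\sqrt n\}$ are both increasing in the independent variables $m^u_t$, $m^v_t$ and $-m^1_t$. By Harris's inequality [16] they are positively correlated. Optional stopping therefore gives

$$2=\mathbb E[H(n);\,T>n]\ge n\,\mathbb P[T>n]\ \mathbb P[y(n)\ge\sqrt n].$$

We have $y(n)\ge\sqrt n$ whenever the three independent events

$$\max_{t\le n}|S_u(t)|\le\sqrt n,\qquad\max_{t\le n}|S_v(t)|\le\sqrt n,\qquad S_1(n)\le-4\sqrt n$$

occur. By Kolmogorov's inequality and the central limit theorem, their probabilities are bounded away from zero for large $n$. Hence

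$$\mathbb P[T>n]\le C/n. \tag{12}$$

Now let $\mathcal G_j$ be generated by the whole clocks of $1,u,v$ and by the clock of $w$ up to time $4^j$. For $j\ge1$, put

$$U_j=S_w(4^{j-1})-S_1(4^j),$$

which is $\mathcal G_{j-1}$-measurable. Call $j$ *close* if $U_j\le20\cdot2^j$. We have

$$M_w(4^j)-M_1(4^j)=U_j+\big[S_w(4^j)-S_w(4^{j-1})\big],$$

and the bracket is independent of $\mathcal G_{j-1}$. By the central limit theorem, there are $\eta\in(0,1)$ and $j_0$ such that for $j>j_0$ the bracket is below $-20\cdot2^j$ with probability at least $\eta$.

Let $\nu_J$ count the close indices in $(j_0,J]$. It follows that

$$(1-\eta)^{-\nu_J}\,\mathbf 1\{M_w(4^j)\ge M_1(4^j)\text{ for all }j_0<j\le J\},\qquad J\ge j_0,$$

is a $(\mathcal G_J)$-supermartingale started at $1$. Take $n$ large and $J=\lfloor\log_4n\rfloor$. Since $\{T>n\}\in\mathcal G_{j_0}$, (8) and (12) give

$$\mathbb P[\tau_0>n,\text{ at least $J/2$ of the indices }1,\dots,J\text{ are close}]\le(1-\eta)^{J/2-j_0}\,\mathbb P[T>n]\le Cn^{-1-\varepsilon}.$$

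If fewer than $J/2$ indices are close, then some $I\subseteq\{1,\dots,J\}$ satisfies $\sum_{j\in I}2^{-j}U_j\ge10J$. For fixed $I$, this sum is a linear combination of the variables $m^1_t-p$ and $m^w_t-p$ with $t\le4^J$. Each coefficient at time $t$ has modulus at most $\sum_{j:\,4^j\ge t}2^{-j}\le2/\sqrt t$. The squared coefficients thus sum to at most $8(1+J\log4)\le20J$.

Hoeffding's inequality [17] bounds the probability for this $I$ by $\exp(-2(10J)^2/(20J))=e^{-10J}$. Summing over $I$ gives $2^Je^{-10J}\le16^{-J}\le Cn^{-2}$. Altogether $R(n)\le Cn^{-1-\varepsilon}$, so the network is transient.

### C. Case $k=0$, and proof of Theorem 2

Here we work under the assumptions of Theorem 2. By (6), $R(n)\le\mathbb P[Z_n=0]$. So the empty state is transient if $(Z_n)$ is.

Conversely, (5) and the strong law of large numbers show that $M_i(t)/b_i-W_w(t-1)\to-\infty$ almost surely, for every source $i$ and arc $i\to w$. Hence $\mathbb P[\tau_K=\infty]>0$ for some $K$. If $(Z_n)$ is recurrent, it almost surely visits $0$ infinitely often, and (7) gives

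$$\sum_nR(n)\ge\varepsilon_K\,\mathbb E\big[\#\{n:Z_n=0\};\ \tau_K=\infty\big]=\infty.$$

The homomorphism $z\mapsto(z_i/b_i-z_1/b_1)_{2\le i\le d}$ maps $\mathbb Z^d/\mathbb Zb$ onto a lattice and has a finite kernel. So $(Z_n)$ is recurrent if and only if its image is. A lattice walk with finite variance is recurrent if and only if its mean is zero and its covariance has rank at most $2$ [18]. If the rank is positive, then $R(n)\le\mathbb P[Z_n=0]\to0$. This proves Theorem 2.

In particular, admissible Bernoulli networks with $k=0$ and $d\le3$ are recurrent. For $d=1$ we have $Z_n\equiv0$. Then (7) bounds $R(n)$ away from zero, and the recurrence is positive.

### D. Case $d=1$ with $k\in\{1,2\}$ or three parallel critical servers

We first control the fast servers, in a form that also covers the next case. Each critical server has a source upstream of it, so there are at most $k$ critical servers. Let $\mathcal C$ be their set. Three configurations remain.

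- *Parallel.* Here $d=1$ and $\mathcal C$ consists of one, two or three parallel servers. We add auxiliary independent Bernoulli$(p)$ clocks to $\mathcal C$ until it has three elements, and put $B=\min_{c\in\mathcal C}M_c$.
- *Tandem.* Here $d=1$ and $\mathcal C=\{u,v\}$ with $u\prec v$. We put $B=B_{uv}$.
- *Single.* Here $d=2$, $k=1$ and $\mathcal C=\{c\}$. We number the sources so that $1\prec c$, and put $B=M_c$.

Let $D(t)$ be the maximum of $[M_c(s)-M_c(r)]-[M_f(s)-M_f(r)]$ over all $c\in\mathcal C$, all fast servers $f$ and all $0\le r\le s\le t$. If there is no fast server, let $D(t)=0$. Put $g(t)=|V|\,(D(t)+1)$.

**Lemma 6.** *In these configurations, $W_w(t)\ge B(t)-g(t)$ for all servers $w$ and all $t$. Moreover, there is a random variable $\Xi\ge1$, with all moments finite, such that for all $t\ge0$ and $c\in\mathcal C$*

$$g(t)\le\Xi\,(1+t)^{0.05},\qquad|M_c(t)-M_1(t)|\le\Xi\,(1+t)^{0.55}.$$

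*Proof.* Take a backward route of length $t$ that ends in $w$ and has cost $W_w(t)$. We charge each of its slots to a clock in $\mathcal C$.

In the parallel and single configurations, the route meets at most one critical server. Charge all slots to that server, or to any element of $\mathcal C$ if it meets none. In the tandem configuration, let $s$ be the first time the route is at $u$, with $s=t$ if it never is. Charge the slots up to $s$ to $v$ and the later ones to $u$.

The new cost is at least $B(t)$. Rests at critical servers keep their cost. Each interval of rest at a fast server is charged to a single clock, so its cost rises by at most $D(t)$. The cost of each move rises by at most $1$. This proves the first claim.

Choose $\lambda>0$ such that $\mathbb E\exp(\lambda(m^c_1-m^f_1))\le1$ for all $c\in\mathcal C$ and all fast $f$. Then

$$\mathbb P[D(t)\ge z]\le C(1+t)^2e^{-\lambda z},\qquad\mathbb P[|M_c(t)-M_1(t)|\ge z]\le2e^{-z^2/(2t)}\quad(t\ge1).$$

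A union bound over $t$ shows that the least $\Xi\ge1$ satisfying the stated inequalities has a tail that decays faster than every power. ∎

For $K\ge1$ put

$$y=K+B-M_1,\qquad X_c=K+M_c-M_1,\qquad\sigma=\min\{t\ge0:\ y(t)\le g(t)\}.$$

The process $y$ moves by at most $1$ per slot, and $g\ge1$. Hence $1\le y(t)\le X_c(t)$ for all $t\le\sigma$ and $c\in\mathcal C$. In particular, $\sigma<\infty$ almost surely. For $1\le t\le\sigma$ and every server $w$, Lemma 6 gives

$$M_1(t)\le M_1(t-1)+1\le K+B(t-1)-g(t-1)\le K+W_w(t-1). \tag{13}$$

So source $1$ is not captured up to time $\sigma$.

Now let $d=1$. Then $\tau_K>\sigma$ and $Z_n\equiv0$. By (7), it suffices to prove $\mathbb E\sigma=\infty$ for one $K$.

In the tandem configuration, take the martingale $H$ of Lemma 5. In the parallel configuration, write $X,X',X''$ for the three processes $X_c$ and take

$$H=2(XX'+XX''+X'X'')-X^2-X'^2-X''^2.$$

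This polynomial describes the circular cone that is borderline for a finite mean Brownian exit time, cf. [19], [11]. The increments of the $X_c$ have mean zero, variances $2\kappa$ and covariances $\kappa$. So $H$ is a martingale, and $H(0)=3K^2$. If $X''=y$ is the smallest of the three, then

$$H=2y(X+X')-(X-X')^2-y^2.$$

With $X^*=\max_cX_c$, both configurations therefore satisfy

$$H(0)\ge K^2,\qquad H(t)\le4y(t)X^*(t),\qquad|H(t)|\le6X^*(t)^2\qquad(t\le\sigma).$$

Suppose that $\mathbb E\sigma<\infty$. Doob's inequality gives $\mathbb E\sup_{t\le\sigma}X_c(t)^2\le4(K^2+2\kappa\,\mathbb E\sigma)<\infty$, so optional stopping applies to $H$ at $\sigma$. By Lemma 6 and Hölder's inequality,

$$
\begin{aligned}
K^2\le\mathbb EH(\sigma)&\le4\,\mathbb E[g(\sigma)X^*(\sigma)]\le8\,\mathbb E\big[\Xi^2(K^2+\sigma)^{0.6}\big]\\
&\le8\,\big(\mathbb E\,\Xi^{20}\big)^{0.1}\big(\mathbb E[(K^2+\sigma)^{2/3}]\big)^{0.9}.
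\end{aligned}
$$

Any two of the $X_c$ stay positive up to $\sigma$, so $\sigma$ is at most a copy of $T_2(K)$. As $2/3<\alpha_2$ and $\Xi$ does not depend on $K$, Lemma 4 yields $K^2\le CK^{1.2}$. This is false for large $K$. Hence $\mathbb E\sigma=\infty$ for large $K$, and the network is recurrent.

### E. Case $d=2$, $k=1$

We use the single configuration of Section IV-D. The aim is to show $\mathbb P[\tau_K>n,\ Z_n=0]\ge\varepsilon/n$ for one $K$ and all large $n$.

Here $y=K+M_c-M_1$ is a martingale. Its first zero $T$ is a copy of $T_1(K)$. We have $\sigma<T$ and $\mathbb E[y(n);\,T>n]=K$. By Lemmas 4 and 6 and the Cauchy–Schwarz inequality,

$$\mathbb Eg(\sigma)\le\mathbb E\big[\Xi\,(K^2+T)^{0.05}\big]\le CK^{0.1}.$$

Optional stopping at $\sigma\wedge n$ therefore gives

$$\mathbb E[y(n);\,\sigma>n]\ge K-CK^{0.1}. \tag{14}$$

All servers downstream of source $2$ are fast. Choose $\delta>0$ with $p+2\delta<p_f$ for all fast $f$, and let

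$$F=\{W_w(t-1)\ge(p+2\delta)t-K/2\ \text{ for all }t\ge1\text{ and all arcs }2\to w\}.$$

By (5), $\mathbb P[F]\to1$ as $K\to\infty$. The event $F$ depends only on fast clocks, so it is independent of $y$. Its complement thus contributes at most $K(1-\mathbb P[F])$ to the left side of (14). We can now fix $K$ so large that

$$\mathbb E[y(n);\,\{\sigma>n\}\cap F]\ge K/2\ \text{ for all }n,\qquad\sum_{t\ge1}e^{-2\delta K-2\delta^2t}\le\tfrac12. \tag{15}$$

Put $\rho_n=y(n)+|S_1(n)|$. Optional stopping of the martingales $y(t)^2-2\kappa t$ and $S_1(t)^2-\kappa t$, together with Lemma 4, gives

$$\mathbb E[\rho_n^2;\,T>n]\le2K^2+6\kappa\,\mathbb E[T\wedge n]\le C\sqrt n.$$

Hence $\mathbb E[y(n);\,T>n,\ \rho_n>L\sqrt n]\le C/L$. Fix $L$ so that this is at most $K/4$. By (15), the event

$$A_n=\{\sigma>n\}\cap F\cap\{\rho_n\le L\sqrt n\}$$

satisfies $\mathbb E[y(n);\,A_n]\ge K/4$. Therefore

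$$\mathbb P[A_n]\ge\frac K{4L\sqrt n}. \tag{16}$$

It remains to make source $2$ meet source $1$ without being captured. Let $j$ be an integer with $|j-pn|\le L\sqrt n$, and let $n$ be large. Then $j/n\le p+\delta$, and the de Moivre–Laplace theorem gives $\mathbb P[M_2(n)=j]\ge\varepsilon/\sqrt n$, uniformly in $j$.

Given $M_2(n)=j$, the variable $M_2(t)$ is hypergeometric with mean $tj/n$. Hoeffding's bound for sampling without replacement [17] gives, for $1\le t\le n$,

$$\mathbb P\big[M_2(t)>(p+2\delta)t+K/2\ \big|\ M_2(n)=j\big]\le e^{-2(K/2+\delta t)^2/t}\le e^{-2\delta K-2\delta^2t}.$$

With (15), this yields

$$\mathbb P\big[M_2(n)=j,\ M_2(t)\le(p+2\delta)t+K/2\text{ for all }t\le n\big]\ge\frac{\varepsilon}{2\sqrt n}. \tag{17}$$

The event $A_n$ and the value $M_1(n)$ are determined by the clocks other than that of source $2$. On $A_n$ we may thus apply (17) with $j=M_1(n)$. When both events occur, $Z_n=0$. Moreover, source $1$ is not captured up to time $n$ by (13), and source $2$ is not captured because $F$ holds. Multiplying (16) and (17) gives $\mathbb P[\tau_K>n,\ Z_n=0]\ge\varepsilon/n$ for large $n$. By (7), the network is recurrent.

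Sections IV-A to IV-E cover all admissible networks, so only the type of recurrence is left. If $d\ge2$, then $R(n)\to0$ by (11). If $k\ge1$, then $R(n)\le Cn^{-1/2}$ by (6), (8) and Lemma 4. Every recurrent network with $d+k\ge2$ is therefore null-recurrent. This completes the proof of Theorem 1. ∎

## V. Conclusion

For connected acyclic fork–join networks with independent Bernoulli clocks, recurrence requires equal source rates and no slower server. Under this condition, the threshold $d\le3$ of [1] becomes $d+k\le3$, whatever the number of fast servers. The only further recurrent networks have one source and three parallel critical servers. They correspond to the fact that three predators need an infinite mean time to capture their prey. If all servers are fast and (2) holds, the excess alone decides recurrence, even for dependent clocks with only a first moment.

## VI. Open Questions

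Bernoulli clocks of equal rate have equal variance, and both quadratic martingales in Section IV rely on this. For critical servers with general clocks, we expect the classification with one source to depend on the variances as well as on the graph. We have not determined this dependence.

Networks with directed cycles, which also model finite buffers, are not covered. Their routes can make arbitrarily many moves, so the proofs of (5) and Lemma 6 do not apply.

Finally, each server here works whenever it can. If several batches compete for one resource, recursion (1) is lost, and it is open which loads on the boundary of the capacity region admit a recurrent control.
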